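# The kd-switch Predictor on Dependent Streams: Universal under β-Mixing, Not under ρ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kd-switch predictor of Lhéritier and Cazals, each incoming feature vector cuts the leaf of a k-d tree in which it falls. Its universality is known for i.i.d. data. Since the order of arrival shapes the tree, we ask how much dependence the guarantee survives. We prove that it holds for all absolutely regular (β-mixing) features, with no rate or density assumption, and for a broad class of nonstationary features. In every dimension $d\ge2$, however, we construct a stationary ρ-mixing process with uniform marginal on which kd-switch suffers linear loss on a noiseless threshold label. Thus, among the classical mixing conditions, exactly those that imply β-mixing guarantee universality. Changing the cuts on a vanishing fraction of the tree levels restores universality for all stationary features, in amortized time $O(\log n)$.

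## 1 Introduction

**Prediction with a chronological tree.** The kd-switch distribution [10] predicts a discrete label from features in $\mathbb R^d$ by running Context Tree Switching [11] on a k-d tree whose pivots are the sample points, taken in order of arrival. For i.i.d. data with a density, its normalized log loss reaches the conditional entropy. The proof combines a regret bound valid for all sequences with the fact that the cells shrink under i.i.d. sampling [5, Sec. 20.4].

Online data are seldom independent, and context tree methods for discrete sequences are universal for all stationary ergodic sources [12]. One might expect the same of kd-switch. But a cell is cut by the *first* point that enters it, and first points can be atypical even when the empirical distribution converges.

Other online predictors are known to be consistent for stationary ergodic data [1], and even when only the features are stationary [7, 8]. Our question therefore concerns the tree and not learnability. The closest results concern the nearest neighbor rule with noiseless labels. It is consistent for uniformly dominated processes in upper doubling spaces [4], and it fails on a nonstationary process in which planted points mislead later ones [2]. Partitioning estimates of an autoregression function can fail on an ergodic process [6]. We know of no result for the chronological k-d tree predictor under dependence.

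We give three results. Theorem 1 proves universality whenever the law of a feature, given a distant enough past, is nearly dominated by a fixed measure. Theorem 2, the main result, shows failure on a process that is both stationary and ρ-mixing, hence strongly mixing and ergodic. Theorem 3 repairs the algorithm. Proofs are in the appendix.

## 2 Basic definitions and notations

Write $z^n=z_1,\dots,z_n$, let $z[j]$ be the $j$-th coordinate of $z$, and take $\log$ in base 2. The features $Z=(Z_t)$ form a process in $\mathbb R^d$. Given the features, the labels $L_t$ are independent, with laws $\eta(\cdot|Z_t)$ on a finite alphabet, where $\eta$ is Borel. Put $P_\eta(l^n|z^n)=\prod_{t\le n}\eta(l_t|z_t)$. A predictor $Q$ is *pointwise universal on $Z$* if, for every $\eta$,

$$\limsup_{n\to\infty}\frac1n\log\frac{P_\eta(L^n|Z^n)}{Q(L^n|Z^n)}\le0\quad\text{a.s.}$$

For stationary ergodic features, this bounds the asymptotic normalized log loss by $H(L|Z)$.

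For a stationary process, $\beta(q)$ is the expected total variation distance between the law of $(Z_t)_{t\ge q}$ and its conditional law given $(Z_t)_{t\le0}$. The coefficient $\rho(q)$ is the largest correlation between square-integrable functions of these two sequences. The process is β-mixing or ρ-mixing if the corresponding coefficient tends to zero. Each condition is implied by φ-mixing and implies strong (α-) mixing, and neither implies the other [3].

As in [7], we measure sets by their upper frequency

$$\bar f(B)=\limsup_n \tfrac1n\,\#\{t\le n:Z_t\in B\}.$$

## 3 The kd-switch distribution

**The tree.** Start from $\pi_0=\{\mathbb R^d\}$. At time $t$, draw a direction $J_t$ uniformly from $\{1,\dots,d\}$, independently of everything else. The partition $\pi_t$ is obtained by splitting the leaf that contains $Z_t$ according to whether $z[J_t]\le Z_t[J_t]$. A *finite pruning* is the partition given by the leaves of a finite rooted subtree in which each node has zero or two children.

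**The predictor.** Each node mixes its Krichevsky–Trofimov prediction with the prediction of its child containing $Z_t$, using weights computed from the past. The root gives $P_{\rm kds}$. We use only the following two properties, which also hold for the weighting variant of [10].

- **(R) Regret** [10, Lemma 1]. For any nested partitioning scheme, any finite pruning $A$ and any $\eta'$ constant on the cells of $A$, the resulting predictor $Q$ satisfies $\log(P_{\eta'}/Q)(l^n|z^n)=O(\log n)$ on every data sequence. The constant depends on $A$.
- **(L) Locality.** The prediction at time $t$ depends on $Z_t$ only through its leaf in $\pi_{t-1}$ and the comparisons, in coordinate $J_t$, with the earlier points of that leaf.

## 4 Pointwise universality

Let $Z$ be adapted to a filtration $(\mathcal F_t)$ independent of the directions, and let $\nu_{t,q}$ be the law of $Z_t$ given $\mathcal F_{t-q}$. For a probability measure $\mu$ and integers $q,\kappa\ge1$, set

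$$\Delta(q,\kappa)=\limsup_n\frac1n\sum_{q<t\le n}(\nu_{t,q}-\kappa\mu)_+(\mathbb R^d).$$

We call $Z$ *lag-dominated* if, for some $\mu$, $\inf_{q,\kappa}\Delta(q,\kappa)=0$ a.s.

**Theorem 1.** *The kd-switch distribution is pointwise universal on every lag-dominated process.*

This covers the following cases.

- Stationary β-mixing features, including i.i.d. features with any law. If $\mu$ is the marginal, the ergodic theorem gives $\mathbb E\Delta(q,1)\le\beta(q)$.
- Stationary features that have a density given their past, such as Gaussian processes with nondegenerate innovations and long memory. Take $q=1$ and $\mu$ Gaussian, and let $\kappa\to\infty$.
- The uniformly dominated processes of [4], which need not be stationary. Their one-step conditional laws are uniformly absolutely continuous with respect to some $\mu$.

**Resolving sets.** Say that a tree *resolves* $B$ if $\inf\bar f(B\triangle B')=0$, where $B'$ ranges over unions of cells of finite prunings. A *half-space* will mean a set $\{z[j]\le\theta\}$. Theorem 1 follows from two lemmas.

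**Lemma 1.** *Let $Z$ be lag-dominated or stationary. If a nested partitioning scheme resolves each half-space a.s., its predictor is pointwise universal on $Z$.*

**Lemma 2.** *If $Z$ is lag-dominated, the k-d tree resolves each half-space a.s.*

Lemma 2 uses the random directions. With probability $d^{-q}$, the last $q$ cuts are all parallel, and the order in which they were made does not matter.

## 5 Failure under ρ-mixing

**Theorem 2.** *Let $d\ge2$, $M\ge1$ and $\varepsilon>0$, and let $Q$ be a Bayesian mixture of $M$ kd-switch trees with independent directions. There are a stationary ρ-mixing process $Z$ with uniform marginal on $[0,1]^d$, constants $\theta$ and $c>0$, and times $s_K\to\infty$ such that, for the labels $L_t=\mathbb 1\{Z_t[1]>\theta\}$ and all large $K$,*

$$\mathbb P\big(-\log Q(L^{s_K}|Z^{s_K})\ge c\,s_K\big)\ge1-\varepsilon .$$

*In particular, $\limsup_n-\frac1n\log Q(L^n|Z^n)\ge c$ with probability at least $1-\varepsilon$, although $H(L|Z)=0$.*

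**Outline.** Write $z=(x,y)$, with *abscissa* $x=z[1]$ and *height* $y\in[0,1)^{d-1}$, whose coordinates are indexed $2,\dots,d$. Points come in clusters of nearly equal height. First, *guards* on the right enclose the cluster in a thin slab, so that its later points cannot cut the rest of the space. Next, *slicers* on the left cut the slab into long strips. Finally, *probes* fall in the middle, each in a strip that no probe has visited, and the tree cannot tell on which side of the threshold they lie. We nest this pattern so that it occurs at infinitely many scales. Mixing comes from superposing independent copies that pause for very heavy-tailed times.

**Parameters.** Let $b_0=1$, $s_0=0$ and, for $k\ge1$,

$$m_k=2^{8^k},\qquad g_k=m_k^2,\qquad N_k=m_k^7,\qquad R_k=(N_k-g_k)/2,$$

$$b_k=N_1\cdots N_k,\qquad s_k=\lceil e^{100^k}\rceil,\qquad \delta_k=1/s_{k+2}.$$

Then

$$b_{k-1}\le m_k,\qquad (N_k+1)\delta_k\le s_{k+1}^{-4},\qquad\sum_{j>k}(N_j+1)\delta_j\le\delta_k/4. \tag{1}$$

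**The template.** Let $\omega$ have independent uniform digits in $\prod_k\{0,\dots,N_k-1\}$. *Slot* $i\in\mathbb Z$ has the digits $(r_1,r_2,\dots)$ of $\omega+i$, where addition is with carry and $r_1$ is least significant. A *$k$-episode* is a run of $b_k$ slots sharing $(r_{k+1},r_{k+2},\dots)$. Call $r_k$ a *guard digit* if $r_k<g_k$. Almost surely, each slot has finitely many guard digits, and any two slots differ in finitely many digits.

Independently, draw $Y$ uniform on $[0,1)^{d-1}$, $U$ uniform on $(0,1)$, and fair signs $\sigma(r_1,\dots,r_k)$ indexed by finite digit strings. With $\mathbf 1=(1,\dots,1)$, the height of a slot is $Y+(\sum_k\delta_ko_k)\mathbf 1 \bmod 1$, where

$$o_k=\begin{cases}\sigma(r_1,\dots,r_k)\,(N_k-r_k)&\text{if }r_k<g_k,\\ 2i&\text{if }r_k=g_k+i,\ 0\le i<R_k,\\ 2i+1&\text{if }r_k=g_k+R_k+i,\ 0\le i<R_k.\end{cases}$$

A slot with a guard digit is a *guard*. Its *priority* is the largest $k$ with $r_k<g_k$. Its *reach* is $D=\min\{(r_k+U)/g_k:r_k<g_k\}$, and its abscissa is $3-D\in(2,3)$.

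Give slot 0 a fair bit. The bit of any other slot is obtained by flipping this bit once for each $k$ at which the two slots disagree on whether $r_k\ge g_k+R_k$. A non-guard has priority 0. If its bit is 0, it is a *slicer*, with abscissa $(U+\sum_k\delta_kr_k)/2\in(0,1)$. Otherwise it is a *probe*, with a fresh uniform abscissa in $(1,2)$. The template is stationary in $i$.

**Timing.** A slot has *level* $\ell\ge1$ if it has priority $\ell$ and begins an $\ell$-episode. Other slots have level 0. Slot $i$ is visited at an integer time $T_i$. Given the template, the gaps $T_i-T_{i-1}$ are independent. The gap before a slot of level $\ell$ is distributed as $G_\ell$, where

$$\mathbb P(G_\ell=a\mid G_\ell\ge a)=h(a)\,\mathbb 1\{a>s_\ell\},\qquad h(a)=\frac1{2a\sqrt{\ln(a+2)}}\quad(a\ge1).$$

A *site* is a template together with its visit times. Let $\mathsf S$ be the σ-finite measure on sites obtained by drawing the template and gaps, and giving weight one to each placement with $T_0\le0<T_1$. This is the usual tower construction, and $\mathsf S$ is invariant under time shifts after renumbering the slots. The sites with a visit at a given time have total mass one. Seen from that visit, the template and gaps have their original law.

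**The process.** Fix a large $k_0$ and let $\lambda_0=1/(k_0s_{k_0})$. Let $\Xi$ be a Poisson process of sites with intensity $\lambda_0\mathsf S$. If there is a unique visit of highest priority at time $t$, it is *displayed*: $Z_t$ is its point. Otherwise $Z_t$ is a *filler*, drawn independently and uniformly from $(3,4)\times[0,1)^{d-1}$. The label is $\mathbb 1\{x>3/2\}$.

**Lemma 3.** *The process $Z$ is stationary and ρ-mixing.*

Call time $t$ *blind* if $Z_t=(x,y)$ is a probe and, in each of the $M$ trees, the leaf of $\pi_{t-1}$ containing $(2,y)$ contains $(1,2)\times\{y\}$ and no earlier probe.

**Lemma 4.** *Let $c=\lambda_0d^{-2M}/100$. If $k_0$ is large enough, then for all large $K$, with probability at least $1-\varepsilon/2$, at least $2cs_K$ times $t\le s_K$ are blind.*

At a blind time the label is a fair coin independent of the prediction, which leads to Theorem 2.

## 6 Online algorithm for stationary features

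### 6.1 Algorithm

The *anchored* kd-switch makes two changes to the tree.

1. A leaf of depth $i^2$, where $i=(k-1)d+j$ with $k\ge1$ and $1\le j\le d$, is split in direction $j$ at the value $Z_k[j]$. One child may be empty.
2. At time $t$, the leaf of $Z_t$ is split only if its depth is at most $4\log t$.

The point $Z_k$ is available when needed, since reaching depth $i^2$ takes at least $i^2\ge k$ samples. The algorithm still only compares coordinates of samples, so it remains invariant under increasing transformations of each coordinate.

### 6.2 Correctness

**Theorem 3.** *The anchored kd-switch is pointwise universal on every stationary process and every lag-dominated process. For $d=1$, so is the original kd-switch.*

### 6.3 Complexity

Each sample updates one path of length $O(\log n)$. When a leaf is split, its stored samples are scanned and moved down, which happens to each sample at most once per depth. The first $n$ samples therefore take $O(n\log n)$ operations on every sequence.

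## 7 Outlook

Theorem 2 is qualitative: its constant $c$ is tiny and its times $s_K$ are very sparse. It leaves open whether some rate of ρ-mixing, such as $\sum_k\rho(2^k)<\infty$, restores universality. We also do not know whether Theorem 1 holds when the directions rotate cyclically.

## A Proofs

We use two facts about a Poisson process $\Xi$ with σ-finite intensity $\nu$ [9, Chs. 4 and 18].

- *Mecke's formula.* For $F\ge0$, $\mathbb E\sum_{\xi\in\Xi}F(\xi,\Xi)=\int\mathbb EF(\xi,\Xi\cup\{\xi\})\,\nu(d\xi)$, and likewise for pairs of distinct points.
- *The Fock space identity.* For square-integrable functionals, $\operatorname{Cov}(F,F')=\sum_{j\ge1}\frac1{j!}\langle \mathbb E\mathcal D^jF,\mathbb E\mathcal D^jF'\rangle_{L^2(\nu^j)}$. Here $\mathcal D^j$ is the $j$-th iterated difference under addition of points.

### Proof of Lemma 1

The resolved sets form an algebra that is closed under approximation in $\bar f$. Almost surely, it contains the countable algebra $\mathcal A$ generated by the rational half-spaces. This algebra is dense in the Borel sets for every probability measure.

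Fix a Borel set $B$. If $Z$ is lag-dominated, the martingale law of large numbers, applied on each residue class modulo $q$, gives a.s.

$$\bar f(B\triangle B')\le\Delta(q,\kappa)+\kappa\mu(B\triangle B')\qquad\text{for all }B'\in\mathcal A,\ q,\ \kappa.$$

If $Z$ is stationary, then a.s. $\bar f(B\triangle B')=\mu^*(B\triangle B')$ for all $B'\in\mathcal A$, where $\mu^*$ is the law of $Z_1$ given the invariant σ-field. In both cases $B$ is a.s. resolved.

Given $\epsilon>0$, round the entries of $\eta$ up to a fine positive grid and normalize. This gives $\eta'$ with finitely many values, all entries at least some $p\in(0,1)$, and $\eta\le2^\epsilon\eta'$. The level sets of $\eta'$ are resolved. Hence there is $\eta''$, constant on the cells of a finite pruning and with values among those of $\eta'$, such that $\bar f(\eta''\ne\eta')\le\epsilon/\log(1/p)$. Then $\limsup\frac1n\log(P_\eta/P_{\eta''})\le2\epsilon$. Apply (R) and let $\epsilon\to0$. ∎

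### Proof of Lemma 2

Let $H=\{z[j]\le\theta\}$, and let $E_s$ be the set of points of $H$ whose leaf in $\pi_s$ is not contained in $H$. These sets decrease to some $E_\infty$, and $H\setminus E_s$ is a union of leaves. We show that $\bar f(E_s)\to0$.

Fix $q$ and $\kappa$. Put $s=t-q$ and $\nu'_t=\nu_{t,q}\wedge\kappa\mu$, and condition on $\mathcal F_s$ and $J^s$. With probability $d^{-q}$, independently of $Z_t$, we have $J_{s+1}=\dots=J_t=j$. On this event, if $Z_t\in E_s\cap\gamma$ with $\gamma\in\pi_s$, the cut at $Z_t$ crosses all of $\gamma$. It therefore removes $\{z\in\gamma:z[j]\le Z_t[j]\}$ from $E_s$. The conditional mean of $\mu(E_s)-\mu(E_t)$ is thus at least

$$\frac{d^{-q}}\kappa\sum_{\gamma\in\pi_s}\iint_{(E_s\cap\gamma)^2}\mathbb 1\{z[j]\le z'[j]\}\,d\nu'_t\,d\nu'_t\ \ge\ \frac{d^{-q}}{2\kappa}\sum_{\gamma\in\pi_s}\nu'_t(E_s\cap\gamma)^2\ \ge\ \frac{\nu'_t(E_s)^2}{2\kappa d^q\,t}.$$

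The last step uses $|\pi_s|\le t$.

Since $\sum_t(\mu(E_{t-q})-\mu(E_t))\le q$, we get $\sum_t\nu'_t(E_{t-q})^2/t<\infty$ a.s. By Kronecker's lemma and Cauchy–Schwarz, the Cesàro means of $\nu'_t(E_{t-q})$ tend to zero. For fixed $k$ and $t\ge k+q$,

$$\nu_{t,q}(E_k)\le(\nu_{t,q}-\kappa\mu)_+(\mathbb R^d)+\nu'_t(E_{t-q})+\kappa\mu(E_k\setminus E_\infty).$$

The martingale law of large numbers gives $\bar f(E_k)\le\Delta(q,\kappa)+\kappa\mu(E_k\setminus E_\infty)$. Let $k\to\infty$, then take the infimum over $q$ and $\kappa$. ∎

### Proof of Lemma 3

Stationarity follows from the invariance of $\mathsf S$. Let $\varphi,\psi\in L^2(\mathsf S)$ depend only on the visits at times $\le-n$ and $\ge1$, respectively. We first show that

$$\int|\varphi\psi|\,d\mathsf S\le\epsilon_n\|\varphi\|\|\psi\|,\qquad\epsilon_n\to0, \tag{2}$$

uniformly in $\varphi,\psi$. Let $G=T_1-T_0$ and fix an integer $A$.

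*Long gaps.* Condition on the template and on all other gaps. Then $\varphi$ is a function of $a=1-T_0$ and $\psi$ is a function of $b=T_1$. The pair $(a,b)$ has mass $\mathbb P(G=a+b-1)$, with marginals $\mathbb P(G\ge a)$ and $\mathbb P(G\ge b)$. For $a+b-1>A$, the hazard formula gives

$$\mathbb P(G=a+b-1)\le\frac{\sqrt{\mathbb P(G\ge a)\,\mathbb P(G\ge b)}}{2(a+b-1)\sqrt{\ln(A+2)}}.$$

Apply Hilbert's inequality $\sum_{a,b\ge1}u_av_b/(a+b-1)\le\pi\|u\|_2\|v\|_2$, and then Cauchy–Schwarz over the conditioning. The set $\{G>A\}$ contributes at most $\pi\|\varphi\|\|\psi\|/(2\sqrt{\ln(A+2)})$.

*Short gaps.* If $G\le A$, there is a visit in $(-A,0]$. Condition on the template and on the visits up to time $-n$. Using common uniform variables, couple the later visits with a renewal process of hazard $h$ that has a renewal at $-n$. Since $h$ decreases, induction shows that the renewal process never has a larger age than the site, and that every visit is a renewal.

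The renewal gaps have tail at least $e^{-O(\sqrt{\ln a})}$, hence infinite mean. By the renewal theorem, the probability $p_{n,A}$ of a renewal in $(-A,0]$ tends to zero as $n\to\infty$. The set $\{G\le A\}$ contributes at most $\sqrt{p_{n,A}}\,\|\varphi\|\|\psi\|$. Letting $n\to\infty$ and then $A\to\infty$ proves (2).

*Superposition.* By (2), the product of the orthogonal projections onto the two subspaces has norm at most $\epsilon_n$. Its $j$-th tensor power has norm at most $\epsilon_n^j$. Let $F$ and $F'$ depend only on the visits of $\Xi$ at times $\le-n$ and $\ge1$. Their $j$-th Fock kernels lie in the tensor powers of the respective subspaces, so $|\operatorname{Corr}(F,F')|\le\epsilon_n$. Finally, the fillers are i.i.d. and independent of $\Xi$, and the maximal correlation for a join of independent pairs of σ-fields is the maximum over the pairs [3, Sec. 5]. Hence $\rho(n+1)\le\epsilon_n$. ∎

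### Proof of Lemma 4

Constants $C$ depend only on $d$ and $M$, and $k\ge k_0$ throughout. Attach $M$ independent directions to every visit and filler, and let the trees use those of the displayed point. This does not change the joint law of features and directions.

**Step 1: entries.** Summing the hazards gives

$$\mathbb P(G_\ell>a)\le C\exp(10^\ell-\sqrt{\ln a}). \tag{3}$$

A site *enters* at time $T_1$, with the level of that slot. It belongs to *stage $k$* if $s_k<T_1\le s_{k+1}$. If it enters with level $\ell\ge1$, its *opening* consists of its first $g_\ell b_{\ell-1}\le m_\ell^3$ visits from then on. They all have priority $\ell$, and the gaps between them have law $G_0$.

Call a site of stage $k$ *regular* if $\ell\in\{k,k+1\}$ and its opening lasts at most $\sqrt{s_k}$. Let $\lambda(u)$ be the intensity of regular entries at time $u$, with $\lambda(u)=0$ for $u\le s_{k_0}$. Let $\Lambda(u)=\sum_{v\le u}\lambda(v)$.

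A slot has level $\ell\ge1$ with probability between $1/(2b_\ell)$ and $1/b_\ell$. The intensity of entries of that level at time $u$ is this probability times $\lambda_0\mathbb P(G_\ell\ge u)$. In stage $k$:

- $\mathbb P(G_{k+1}\ge u)=1$;
- levels above $k+1$ have total intensity at most $2\lambda_0/b_{k+2}$;
- levels below $k$ have total intensity at most $C\lambda_0\exp(10^{k-1}-10^k)$, by (3);
- an opening of level $k$ or $k+1$ is too slow with probability at most $Cm_{k+1}^3\exp(-10^k/2)$, since one of its gaps must exceed $s_k^{1/4}$.

Since $b_{k+1}=e^{O(8^k)}$, for large $k_0$ and $u$ in stage $k$ we obtain

$$\frac{\lambda_0}{4b_{k+1}}\le\lambda(u)\le\lambda_0,\qquad\text{intensity of irregular entries at }u\ \le\ m_k^{-2}\lambda(u). \tag{4}$$

**Step 2: windows.** For a regular site, let $\ell$ be its entry level. For an irregular site of stage $k$, let $\ell=k$. To each *address* $(r_1,\dots,r_{\ell-1})$ associate a *window*: the cube with center $Y+(\sum_{j<\ell}\delta_jo_j)\mathbf 1$ and half-side $(N_\ell+1)\delta_\ell$. It contains the heights of all visits with that address, which we call the visits of the window. By (1), a site has at most $m_\ell$ windows, and their projections on each axis are disjoint. The *central* window, with address $(g_1,\dots,g_{\ell-1})$, has center $Y$.

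Fix a height $y$. A point lies *between* $y$ and $y'$ if it belongs to the smallest box containing both. A window is *shielded* if some regular site of $\Xi$, whose opening ended before the window's site entered, has its $Y$ between $y$ and every point of the window. Otherwise the window is *exposed*.

For an entry at time $u$ in stage $k$, the values $Y$ of these earlier sites form a uniform Poisson process of total mass $\Lambda'\ge\Lambda(u)-\lambda_0(\sqrt{s_k}+2)$. The subtracted term is at most $1/2$ if $k=k_0$. If $k>k_0$, it is at most $\Lambda(u)/2$, by (4) for stage $k-1$. Thus $1+\Lambda'\ge(1+\Lambda(u))/2$.

The center $v$ of a given window is uniform and independent of this process. Outside an event of probability $Cs_{k+1}^{-4}$, the region between $y$ and the window has volume at least $2^{1-d}\prod_j|v[j]-y[j]|$. This product is below $a\le1$ with probability at most $Ca(1+\ln(1/a))^{d-2}$. Integrating the Poisson void probability gives

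$$\mathbb P(\text{the window is exposed})\le p(u):=\frac{C(\ln s_{k+1})^{d-2}}{1+\Lambda(u)}. \tag{5}$$

Consequently,

$$\sum_{u\text{ in stage }k}\lambda(u)p(u)\le\Gamma_k:=C(\ln s_{k+1})^{d-1},\qquad\sum_k\Gamma_k/m_k<\infty. \tag{6}$$

**Step 3: favorable probes.** Let $n=s_K$. Call a probe visited at a time $t\in(n/2,n]$ *favorable* if:

- $r_K=g_K+R_K+i$ with $0\le i<R_K-1$;
- its $K$-episode began at or after time $t-\sqrt n$;
- the two slots obtained by changing $r_K$ to $g_K+i$ and $g_K+i+1$ carry direction 2 in every tree.

If the probe has height $y$, these two slots are slicers with heights $y\pm\delta_K\mathbf 1$. The episode begins with a slot of level $K$, preceded by a gap longer than $n$. That slot is therefore the entry of the site, and a site has at most $b_K$ favorable probes.

A visit is a probe satisfying the first and third conditions with probability at least $d^{-2M}/12$. By (3), the second condition fails with probability at most $Cb_K\exp(10^{K-1}-10^K/2)\to0$. For large $K$, the number $F$ of favorable probes therefore satisfies

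$$\mathbb EF\ge4cn,\qquad\operatorname{Var}F\le b_K\,\mathbb EF=o\big((\mathbb EF)^2\big). \tag{7}$$

By Mecke's formula, a typical favorable probe belongs to an independent *tagged* site added to $\Xi$. Let $t$ be its time and $y$ its height. Give the tagged site its windows of level $K$, and let $I$ be the one containing $y$. Call a window *active* if it belongs to the tagged site, or is an exposed window of a regular site of $\Xi$.

**Step 4: exceptional events.** We exclude five events. Sums run over $k\ge k_0$ and, where it appears, $\ell\in\{k,k+1\}$.

(a) *A site of $\Xi$ enters by time $s_{k_0}$, or has a visit at the time of the tagged probe or of one of its two slicers.* The probability is at most $1/k_0+3\lambda_0$.

(b) *General position fails.* By this we mean one of the following:

- an axis projection of a window contains 0, modulo 1;
- an axis projection of a window of stage $k$ contains the corresponding coordinate of a filler, or of a point of another site, displayed by time $2s_{k+1}$;
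- a window other than $I$ has $y[2]$ in its projection on axis 2.

The tagged site is in stage $K-1$. Since the variables $Y$ are independent and uniform, (1) bounds the probability by $C\sum m_{k+1}s_{k+1}^{-2}$.

(c) *An irregular site of $\Xi$ has an exposed window.* By (4) and (6), the probability is at most $\sum\Gamma_k/m_k$.

(d) *An opening visit of an active window, at a time at most $t$, is not displayed.* This requires a simultaneous visit of at least the same priority $\ell$. In $\Xi$, such visits have intensity at most $2m_\ell^{-5}$. Adding a site cannot make a shielded window exposed. Mecke's formula for pairs therefore bounds the probability of displacement by a site of $\Xi$ by

$$\sum m_\ell\Gamma_k\cdot m_\ell^3\cdot2m_\ell^{-5}+2m_K^{-2}.$$

A site displaced by the tagged one must enter during $[t-2\sqrt n,t]$. By (4) and (5), the expected number of such sites with an active window is at most $Cm_Kb_K\Gamma_{K-1}/\sqrt n$, which tends to zero.

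The last event concerns how far the guards advance. For each tree, define a counter $e$, initially 0, and declare all active windows *open*. Go through their opening visits chronologically, up to time $t$. A visit of an open window whose reach exceeds $e$ is an *attempt*, and it raises $e$ to that reach.

A window other than $I$ *closes* at its first attempt that has direction 2 and whose sign $\sigma(r_1,\dots,r_\ell)$ points from the center toward $y[2]$. The window $I$ closes once it has had attempts of direction 2 with both signs.

(e) *In some tree, $e$ reaches $1/2$.* Condition on everything except the directions and level-$\ell$ signs of the opening visits. This fixes $y$, the active windows and the reaches. Each attempt has a prescribed sign and direction with probability $1/(2d)$, independently of the past. A window thus makes at most $4d$ attempts on average. Its first opening visit has reach at most $1/g_\ell$, and consecutive ones differ in reach by at most $1/g_\ell$. Each attempt therefore raises $e$ by at most $1/g_\ell=m_\ell^{-2}$. By (6) and Markov's inequality, (e) has probability at most $C(\sum\Gamma_k/m_\ell+1/m_K)$.

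For large $k_0$ and all large $K$, the five probabilities sum to less than $\varepsilon/16$.

**Step 5: outside (a)–(e), time $t$ is blind.** Fix a tree, and let $W$ be its current leaf containing $(2,y)$. We prove the following claim by induction on time.

> Until $I$ closes, every sample that falls in $W$ is a filler, or a guard whose reach is at most the updated value of $e$.

While the claim holds, the abscissas of $W$ include $(-\infty,3-e]$.

*Closed windows.* Suppose a window other than $I$ closes at a guard with $r_\ell=r^*$. Call the center of the window, and the heights of its visits with $r_\ell>r^*$, the *inner heights*. The closing guard is displayed, by (d). Its abscissa is in the range of $W$, because it is an attempt.

Each face of $W$ in a direction $j\ge2$ lies at a coordinate of an earlier sample. By (b), that coordinate is either outside the projection of the window or belongs to an earlier opening visit of the same window, which has a larger $|o_\ell|$. By (1), no such face separates the closing guard from an inner height. So either all inner heights are already outside $W$, or the guard falls in $W$ and its cut separates them from $y$.

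From then on, $W$ contains no inner height. The remaining visits of the window have $r_\ell\le r^*$, so their reach is at most that of the closing guard, hence at most $e$.

*Open windows.* Opening visits of an open window have reach at most the updated $e$ by definition. Let $D_0$ be the minimum of $(r_j+U)/g_j$ over the guard digits of the address, with $D_0=\infty$ if there are none. If the window is still open after the opening, then $e\ge\min(D_0,1-1/g_\ell)$. By (e), this forces $D_0\le e$, so all its visits are guards of reach at most $e$. In particular, an active window whose address has no guard digit closes during the opening. This applies to $I$ and to exposed central windows of regular sites.

*Inactive windows.* By (a) and (c), every other visit belongs to a shielded window. Among the points $Y$ that shield it, choose one such that no other lies between it and $y$. The central window of the chosen site is exposed, so it has closed, and its center $Y$ is not a height of $W$. Since $W$ is a box containing height $y$, it misses the shielded window. This proves the claim.

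*After $I$ closes.* The height $y$ is inner for $I$. By the argument about faces, both guards that close $I$ fall in $W$. Their cuts confine coordinate 2 of $W$ to the projection of $I$. By (b), only visits of $I$ can then fall in $W$ up to time $t$. These are, in order, guards with abscissas above 2, slicers with increasing abscissas below 1, and probes.

The two slicers at heights $y\pm\delta_K\mathbf 1$ are displayed, by (a), and their abscissas are in the range of $W$ when they arrive. Each either has its height outside $W$ already, or cuts $W$ in direction 2. In both cases, the heights beyond it on the line $y+\mathbb R\mathbf 1$ are outside $W$ afterwards. Every other probe of $I$ in this episode has such a height.

Hence no probe falls in $W$ before time $t$, and $W$ still contains $(1,2]\times\{y\}$. The tagged probe is displayed, by (a), so $t$ is blind.

**Step 6: counting.** The expected number of favorable probes that are not displayed at a blind time is at most $\varepsilon\,\mathbb EF/16$. Their number exceeds $\mathbb EF/4$ with probability at most $\varepsilon/4$. By (7), $F\ge3\mathbb EF/4$ with probability tending to one. For large $K$, there are therefore at least $\mathbb EF/2\ge2cn$ blind times with probability at least $1-\varepsilon/2$. ∎

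### Proof of Theorem 2

Condition on everything except the abscissas of the displayed probes, and reveal these in order. Whether $t$ is blind is known before the abscissa of $Z_t$ is revealed. At a blind time, the earlier points of the leaf have abscissas outside $(1,2)$. By (L), the prediction $Q_t$ of the mixture is the same for every abscissa in $(1,2)$, while $L_t$ is a fair coin. The conditional mean of $\sqrt{Q_t(L_t)}$ is therefore at most $2^{-1/2}$. At other times it is at most 1.

If $B_n$ counts the blind times up to $n$, it follows that $\mathbb E\big[2^{B_n/2}\sqrt{Q(L^n|Z^n)}\big]\le1$. Markov's inequality gives

$$\mathbb P\big(-\log Q(L^n|Z^n)\le B_n-cn\big)\le2^{-cn/2}.$$

With Lemma 4, this proves the bound at $n=s_K$. The reverse Fatou lemma gives the statement about the limit superior.

It remains to make the marginal uniform. The variable $Y$ of a site is independent of all times, priorities and abscissas. So the height of $Z_t$ is uniform and independent of its abscissa, and the abscissa has a density. Replace each abscissa by its image under the common distribution function. The marginal becomes uniform on $[0,1]^d$, the label remains a threshold, and Lemma 3 still applies. Almost surely no comparison between samples changes, so the predictions are the same. ∎

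### Proof of Theorem 3

Fix $j$ and $\theta$. Let $a_k$ be the largest of $Z_1[j],\dots,Z_k[j]$ that is at most $\theta$, with $a_k=-\infty$ if there is none. We claim that

$$\bar f(\{a_k<z[j]\le\theta\})\to0\quad\text{a.s.} \tag{8}$$

If $Z$ is lag-dominated, so is its $j$-th coordinate, and (8) is the conclusion of the proof of Lemma 2 in dimension one.

If $Z$ is stationary, the Glivenko–Cantelli theorem on each ergodic component shows that, a.s., the frequencies of all intervals are given by the $j$-th marginal of $\mu^*$. The interval $\bigcap_k(a_k,\theta]$ contains no sample, so it has measure zero. This gives (8).

In the original tree with $d=1$, the set $\{z\le a_k\}$ is a union of cells of $\pi_k$. For the anchored tree, let $i=(k-1)d+j$, and truncate the infinite tree at depth $i^2+1$. Each leaf at that depth lies on one side of the cut $z[j]=Z_k[j]$. The other leaves are never split, so they receive finitely many samples, because the depth limit tends to infinity. Hence every set $\{z[j]\le Z_k[j]\}$ is resolved.

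In both cases, (8) shows that each half-space is a.s. resolved, and Lemma 1 applies. ∎
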